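# Variance Backups and the Optimal Regret of Monte-Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit problem, an arm with variance $\sigma^2$ and small gap $\Delta$ costs regret of order $(\sigma^2/\Delta)\log n$, and UCB-V attains this. For Monte-Carlo tree search (MCTS) with random transitions no such formula was known. Our first contribution is to find it. The gap of an edge $e$ has to be replaced by its *price* $\Gamma_e$, which is its gap plus the price of its parent divided by the transition probability. On every tree, every consistent algorithm has asymptotic regret at least $(0.48-\delta)\sum_e(\sigma_e^2/\Gamma_e)\log n$, up to an additive constant per edge in the coefficient.

Our second contribution is a variance backup for dynamic programming under which a UCB-V tree-policy attains the same expression with $2+\delta$ in place of $0.48-\delta$. Rewards, variances and transition probabilities are all unknown. None of the constants depends on the depth or on the branching factors.

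Finally, we consider trees of depth $D$ with $K$ actions, $B$ successors per action and small gap $\Delta$. The optimal worst-case coefficient of $\log n$ has order $\sum_{i<D}B^iK^{D-i}/\Delta$. For $B=K$ the sum is roughly the square root of the size of the tree, whereas earlier explicit bounds are at least linear in that size.

## Introduction

Monte-Carlo tree search plans by running simulated trials from the current state. A tree-policy chooses the actions of each trial, and a backup method updates the visited nodes. Both can use the variance of the observed returns, and it is natural to ask how much can be gained in this way.

For a tree of depth one the answer is known. The regret of UCB-V is of order $\sum_a(\sigma_a^2/\Delta_a+1)\log n$ (Audibert, Munos, and Szepesvári 2009), and for small gaps this cannot be improved (Lai and Robbins 1985).

Lieck, Ngo, and Toussaint (2017) took up the question for deeper trees. They derived equations that propagate the variance of value estimates through dynamic programming (DP) backups, and they found that UCB-V with these backups can clearly outperform UCB1. The bound that they state for trees, however, is the one claimed for UCB1 and contains no variances. This leaves open how the variances at the nodes determine the cost of search, and whether a variance backup can attain that cost.

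We answer both questions up to universal constants. Let $\Gamma_e$ be the least regret that has to be spent per visit of an edge $e$, let $\sigma_e^2$ be its one-step variance, and put

$$\Lambda=\sum_{e:\,\Gamma_e>0}\frac{\sigma_e^2}{\Gamma_e},\qquad \Xi=\sum_{e:\,\Gamma_e>0}\min\Big\{1,\frac1{\Gamma_e}\Big\}.\tag{1}$$

Our first contribution is that on every tree the coefficient of $\log n$ in the regret of a consistent algorithm is at least $(\frac{12}{25}-\delta)\Lambda-C_\delta\Xi$. Our second contribution is an algorithm whose coefficient is at most $(2+\delta)\Lambda+C_\delta\Xi$. Here $\delta>0$ is arbitrary and $C_\delta$ depends on $\delta$ alone. The term $\Xi$ corresponds to the constant per arm in the bound for UCB-V.

The mechanism can already be seen in the equations of Lieck, Ngo, and Toussaint. They weight the variance of a successor by its *squared* probability, because errors at different successors partly cancel. The difficulty is to keep this cancellation when maximizing over actions, and to prove that no algorithm can do substantially better.

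Below we review related work, state the lower bound, describe the backups and their guarantees, and evaluate the formula in two examples.

## Background & Related Work

### Monte-Carlo Tree Search

**Tree-policy.** UCT (Kocsis and Szepesvári 2006) runs UCB1 at each node. It can have an extremely long transient phase (Coquelin and Munos 2007), and Shah, Xie, and Xu (2020) pointed out that its original analysis is incomplete. The argument of Lieck, Ngo, and Toussaint (2017) for UCB-V follows that analysis, and we rely on neither. Weichart (2025) combines UCB-V with policy priors. Shah et al. (2026) treat the policies of a tree as arms and obtain logarithmic regret, with one inverse-gap term per terminal state.

**Backup.** DP backups (Keller and Helmert 2013) solve the empirical model. Methods that also propagate uncertainty include Bayesian backups (Tesauro, Rajan, and Segal 2010), the variance backups mentioned above, and the recursive variance estimator of Yue et al. (2026). We know of no regret bound for these methods that reflects the propagated variance. Grill, Valko, and Munos (2016) exploit averaging over successors in a different model, in which any state can be resampled at will.

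### Reinforcement Learning

Explicit logarithmic regret bounds for episodic problems are sums of inverse gaps (Simchowitz and Jamieson 2019), which can be weighted by variances (Chen et al. 2025). The closest to ours is that of Dann et al. (2021). It divides each one-step variance by a *return gap*, essentially the average gap along the path to an edge. They give a lower bound of similar form for deterministic transitions, at a distance polynomial in the horizon. Unlike our prices, return gaps do not grow when an edge is reached only with small probability. This can make a difference exponential in the depth.

The exact optimal coefficient is the value of an optimization problem over alternative environments (Graves and Lai 1997; Tirinzoni, Pirotta, and Lazaric 2021). Under regularity conditions it is attained by algorithms that estimate and solve this problem (Dong and Ma 2023). Tirinzoni, Pirotta, and Lazaric solve it when the optimal policy visits every state, which in a search tree excludes all but trivial cases. For Gaussian rewards and known transitions they reduce it to one variance constraint per policy. Our Eq. (13) is a version of that constraint for bounded rewards and unknown transitions.

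Several of our tools have precedents. The index "mean plus square root of summed variances" is that of ESCB for combinatorial bandits (Combes et al. 2015). Degenne and Perchet (2016) bound its regret with a squared logarithm of the action size as an extra factor, and Cuvelier, Combes, and Gourdin (2021) approximate it by budgeted optimization. Passing a budget of deviations through a dynamic program appears in conspiracy numbers (McAllester 1988) and in robust planning (Mannor, Mebel, and Xu 2012). The monotonicity step in Lemma 3 follows Zhang, Ji, and Du (2021). The potential in Appendix III is of the kind used for traffic equilibria (Beckmann, McGuire, and Winsten 1956).

## Variances and Prices in Monte-Carlo Tree Search

### Setting and Lower Bounds

A *stochastic tree* has finitely many states and a root $s_0$. Each non-terminal state $s$ has finitely many actions $a$, and we call $e=(s,a)$ an *edge*. Taking $e$ produces a reward and a successor $(r,s')\sim P_e$, independently of the past. Every state $s'\ne s_0$ is a successor of exactly one edge $e$, and its probability $p(s'|e)$ is positive. Rewards are non-negative and the return of every policy is almost surely at most 1. By independence, rewards observed along a path sum to at most 1 even if they come from different trials.

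A trial runs from the root to a terminal state. The algorithm does not know the laws $P_e$. Let $V_s$ and $Q_e$ be the optimal values, with $V_s=0$ at terminal states, and write

$$\Delta_e=V_s-Q_e,\qquad \sigma_e^2=\operatorname{Var}_{P_e}(r+V_{s'}).$$

If $n_e$ counts the visits to $e$ in $n$ trials, the regret is $R_n=\sum_en_e\Delta_e$. Its expectation is $nV_{s_0}$ minus the expected sum of the returns. An algorithm is *consistent* if $\mathbb E R_n=o(n^\alpha)$ for all $\alpha>0$ on all stochastic trees of the given shape.

We identify a deterministic policy $\pi$ with the set of edges it can reach. Let $p_e$ be the product of the transition probabilities on the path from the root to $e$. Every policy containing $e$ visits it with probability $p_e$, and

$$\Delta_\pi:=V_{s_0}-V^\pi=\sum_{e\in\pi}p_e\Delta_e .$$

The *price* of an edge at the root is $\Gamma_e=\Delta_e$. If $e=(s,a)$ and $f$ is the edge leading to $s$, then

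$$\Gamma_e=\Delta_e+\frac{\Gamma_f}{p(s|f)} .\tag{2}$$

Writing $f\preceq e$ when $f$ is $e$ or an ancestor of $e$, we get

$$p_e\Gamma_e=\sum_{f\preceq e}p_f\Delta_f=\min_{\pi\ni e}\Delta_\pi .\tag{3}$$

We call a minimizer a *cheapest policy* for $e$. Let $E_+=\{e:\Gamma_e>0\}$. These are the edges that belong to no optimal policy. Let $\Pi_+$ be the set of sub-optimal policies.

We first recall the concentration inequality behind UCB-V.

**Theorem 1** (Audibert, Munos, and Szepesvári 2009, Theorem 1). *Let $X_1,\dots,X_m\in[0,1]$ be i.i.d., with empirical mean $\bar X$ and empirical variance $S=\frac1m\sum_j(X_j-\bar X)^2$. For $z>0$, with probability at least $1-3\exp(-z)$,*

$$|\bar X-\mathbb EX_1|\le\sqrt{2Sz/m}+3z/m.\tag{4}$$

The next inequality turns one constraint per policy into a sum over edges without losing a factor that depends on the tree. For a set $\tau$ we write $u(\tau)=\sum_{e\in\tau}u_e$, and likewise $c(\tau)$.

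**Lemma 1.** *Let the elements of a finite rooted forest $T$ carry numbers $c_e,u_e\ge0$ with $x_e:=\sum_{f\preceq e}c_f>0$. If $u(\tau)\le c(\tau)^2/2$ for every ancestor-closed $\tau\subseteq T$, then*

$$\sum_{e\in T}\frac{u_e}{x_e}\le\frac{25}{12}\,c(T).$$

*Proof.* In Appendix I. □

Changing one transition law changes the probability of reaching everything below it. The following lemma controls this effect uniformly in the depth.

**Lemma 2.** *Let $0<\varepsilon<1$ and $\theta_e\in[0,\varepsilon^2]$. Let $P'_e$ have density $1+\theta_e(r+V_{s'}-Q_e)$ with respect to $P_e$. Then $\mathrm{KL}(P_e,P'_e)\le\theta_e^2\sigma_e^2/(2(1-\varepsilon))$, and for every policy $\pi$ the optimal value of the new tree satisfies*

$$V'_{s_0}-V_{s_0}\ge(1-\varepsilon)^2\sum_{e\in\pi}p_e\theta_e\sigma_e^2-\Delta_\pi .$$

*Proof.* In Appendix I. □

**Theorem 2.** *Let $0<\varepsilon<1$ and $F\subseteq E_+$. Let $\mathcal C\subseteq\Pi_+$ contain a cheapest policy for every edge of $F$. Every consistent algorithm satisfies*

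$$\liminf_{n\to\infty}\frac{\mathbb ER_n}{\log n}\ge\frac{12}{25}(1-\varepsilon)^5\sum_{e\in F}\frac{\sigma_e^2}{\Gamma_e}-\frac{2|\mathcal C|}{\varepsilon^2}.$$

*Proof.* In Appendix I. □

### Variance Backups

We store all visited states. Let $\widehat{\mathbb E}_e$ and $\widehat{\operatorname{Var}}_e$ refer to the empirical law of the $n_e$ outcomes of $e$, with mean reward $\widehat r_e$ and transition frequencies $\widehat p(s'|e)$. DP backups give

$$\widehat Q_e=\widehat{\mathbb E}_e[r+\widehat V_{s'}],\qquad \widehat V_s=\max_a\widehat Q_{(s,a)},\qquad\widehat\sigma_e^2=\widehat{\operatorname{Var}}_e(r+\widehat V_{s'}).$$

For an unvisited edge, all empirical means, variances and frequencies are zero, and $n_e$ is read as 1. Let $\widehat p_e$ be the empirical version of $p_e$, and let $\widehat V^\pi=\sum_{e\in\pi}\widehat p_e\widehat r_e$.

The algorithm has parameters $\varepsilon\in(0,1]$ and $\zeta>1$. It is given an upper bound $N$ on the number of edges, which enters only through its logarithm. With $\beta=28/\varepsilon^3$ and $\ell(m)=\log(14Nm^2)$, trial $t$ uses

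$$L_t=\Big\lceil\big(1+\sqrt{\zeta\log t}\big)^2\Big\rceil,\qquad h_e=\frac8\varepsilon\sqrt{\frac{\ell(n_e)}{n_e}},\qquad v_e=(1+\varepsilon)^4\widehat\sigma_e^2+\beta\min\Big\{1,\frac{\beta L_t}{n_e}\Big\}.\tag{5}$$

Thus $v_e$ is an enlarged empirical variance. The local bonus $h_e$ does not grow with $t$ and will not affect the coefficient of $\log n$.

For a fixed policy, the variance backup of Lieck, Ngo, and Toussaint (2017, Eqs. 15 and 16) is, to first order and with $v_e$ in place of $\widehat\sigma_e^2$,

$$\widetilde Q_e=\frac{v_e}{n_e}+\sum_{s'}\widehat p(s'|e)^2\,\widetilde V_{s'},\qquad\text{which at the root gives}\qquad\widetilde V^\pi=\sum_{e\in\pi}\widehat p_e^{\,2}\,\frac{v_e}{n_e}.\tag{6}$$

We want to maximize the UCB-V index $\widehat V^\pi+(2L_t\widetilde V^\pi)^{1/2}$. Passing up the mean and variance of the locally best action does not do this. Suppose that each of $B$ equally likely successors has one action of known value $0.5$ and one with estimate $0$ and confidence width $0.6$. Backing up the first hides all uncertainty. Backing up the second gives the parent the index $0.6/\sqrt B$, which for $B\ge2$ is below a value known to be attainable.

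We therefore back up the index at every confidence level $k=0,\dots,L_t$. Put $U_s(k)=0$ at terminal states, and otherwise

$$U_s(k)=\max_aU_{(s,a)}(k),\tag{7}$$

$$U_e(k)=\widehat r_e+h_e+\max_{k_e+\sum_{s'}k_{s'}\le k}\Big\{\sqrt{\frac{2k_ev_e}{n_e}}+\sum_{s'}\widehat p(s'|e)\,U_{s'}(k_{s'})\Big\}.\tag{8}$$

The maximum is over non-negative integers and the sums are over observed successors.

**Algorithm 1.** Trial $t$, with ties broken in a fixed order.

1. Start at $s_0$ with budget $k=L_t$.
2. At a stored state, take an edge attaining (7) and a split attaining (8). Sample the successor $s'$ and continue there with budget $k_{s'}$.
3. From the first state not yet stored, follow a fixed default policy.
4. Store the trajectory, and update the statistics and (7)–(8) from its end to the root.
5. If $L_{t+1}>L_t$, recompute (7)–(8) on the stored tree.

The maximum in (8) is computed by merging the successors one at a time. With depth $D$, at most $K$ actions and at most $B$ successors, a trial takes $O(D(K+B)L_t^2)$ operations. Step 5 occurs $O(\log n)$ times in $n$ trials.

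Unrolling (7)–(8) shows that trial $t$ follows a policy $\pi_t$, determined by the past, that maximizes

$$I_t(\pi)=\widehat V^\pi+\sum_{e\in\pi}\widehat p_eh_e+\max_{\sum_{e\in\pi}k_e\le L_t}\ \sum_{e\in\pi}\widehat p_e\sqrt{\frac{2k_ev_e}{n_e}}.\tag{9}$$

Over real $k_e\ge0$ the last maximum equals $(2L_t\widetilde V^\pi)^{1/2}$, by the Cauchy–Schwarz inequality. Rounding down loses at most $\sum_{e\in\pi}\widehat p_e\sqrt{2v_e/n_e}$. So (7)–(8) carry out the variance backup (6) for all policies at once.

### Bounds and Convergence Guarantees

**Lemma 3.** *There is a random variable $Y$ with $\mathbb P(Y>L_t)\le t^{-\zeta}$ for all $t$, such that $I_t(\pi_t)\ge V_{s_0}$ whenever $L_t\ge Y$.*

*Proof.* In Appendix II. □

**Theorem 3.** *Under Algorithm 1, on every stochastic tree with at most $N$ edges, $R_n/\log n$ converges almost surely and in mean to a constant that is at most*

$$2\zeta\big((1+\varepsilon)^4\Lambda+28\,\varepsilon^{-3}\,\Xi\big).$$

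*The most visited root action is sub-optimal with probability $O(n^{-\zeta})$.*

*Proof.* In Appendix III. □

Together, the two bounds give our main result.

**Theorem 4.** *For every $\delta>0$ there are $C_\delta$, $\varepsilon$ and $\zeta$, depending only on $\delta$, such that the following holds on every stochastic tree. Every consistent algorithm satisfies*

$$\liminf_{n\to\infty}\frac{\mathbb ER_n}{\log n}\ge\Big(\frac{12}{25}-\delta\Big)\Lambda-C_\delta\,\Xi,\tag{10}$$

*and Algorithm 1, given any valid $N$, satisfies*

$$\lim_{n\to\infty}\frac{\mathbb ER_n}{\log n}\le(2+\delta)\Lambda+C_\delta\,\Xi.\tag{11}$$

*Proof.* For (11), take $\varepsilon$ and $\zeta-1$ small in Theorem 3. For (10), apply Theorem 2 with small $\varepsilon$, with $F=\{e:0<\Gamma_e\le1\}$, and with one cheapest policy per edge. Then $|\mathcal C|\le\Xi$. Since $\sigma_e^2\le1/4$, the edges outside $F$ contribute at most $\Xi/4$ to $\Lambda$. □

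In particular, for suitable fixed parameters, Algorithm 1 is within a factor 5 of every consistent algorithm on all trees where $\Lambda/\Xi$ exceeds an absolute constant.

## Examples

**Bandits.** At depth one we have $\Gamma_a=\Delta_a$, and (11) has the form of the bound for UCB-V. For Bernoulli arms with means near $1/2$ and gaps tending to zero, the lower bound of Lai and Robbins (1985) is $(2+o(1))\Lambda$, while $\Xi$ stays bounded. Hence the constant 2 in (11) cannot be lowered.

**Regular trees.** Consider trees of depth at most $D$ with at most $K\ge2$ actions per state and at most $B$ successors per edge. Assume that at each state reached by an optimal policy, all actions but one have gap at least $\Delta$. Put

$$Z=\sum_{i=0}^{D-1}B^iK^{D-i}\le DK\max\{B,K\}^{D-1}.$$

**Corollary 1.** *On every such tree, Algorithm 1 with $\varepsilon=1$ and $\zeta=2$ has $\lim\mathbb ER_n/\log n\le128\,Z/\Delta$. For $\Delta\le10^{-4}$ there is such a tree on which every consistent algorithm has $\liminf\mathbb ER_n/\log n\ge Z/(1000\Delta)$.*

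*Proof.* The path to each $e\in E_+$ has a first sub-optimal edge $f$. There are at most $B^i(K-1)$ such $f$ at depth $i$. By (3), $1/\Gamma_e\le p_e/(p_f\Delta)$. The ratios $p_e/p_f$ of the edges $j$ levels below $f$ sum to at most $K^j$. Hence $\sum_{e\in E_+}1/\Gamma_e\le Z/\Delta$, and Theorem 3 gives the upper bound.

For the lower bound take the complete tree with uniform transitions and a Bernoulli reward on the last step only. Its mean is $1/2$ if the first action was used throughout, and $1/2-\Delta$ otherwise. Let $F$ be the last-step edges in $E_+$. They have $\sigma_e^2\ge3/16$, and $\sum_{e\in F}1/\Gamma_e=Z'/\Delta$ with $Z'=Z(K-1)/K\ge Z/2$. Let $\mathcal C$ consist of the policies that leave the optimal policy at one edge $f$ and use a fixed action sequence below $f$. Then $|\mathcal C|=Z'$, and Theorem 2 with $\varepsilon=1/2$ gives at least $Z'(0.0028/\Delta-8)\ge Z/(1000\Delta)$. □

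On the tree just constructed, the explicit upper bounds discussed above charge at least order $1/\Delta$ for each edge of $F$, and so at least order $K(BK)^{D-1}/\Delta$ in total. For $B=K$ this is $K^{2D-1}/\Delta$, while the true order is $DK^D/\Delta$.

## Conclusion

We determined the optimal logarithmic regret on every stochastic tree, up to a universal factor and at most a constant per edge. It is the sum of the one-step variances divided by the prices (2). A UCB-V tree-policy attains it when the variance is backed up with squared transition probabilities and the maximum over actions is taken separately at each confidence level.

The result concerns the coefficient of $\log n$. Unlike the finite-time bounds we compare with, it leaves the lower-order terms implicit, and these depend on the whole tree. The factor $25/6$ between the leading constants remains, and the bounds need not match when $\Xi$ dominates. The proofs use the tree structure and do not cover search graphs with transpositions.

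## Appendix I: Proofs for Lemmas 1 and 2 and Theorem 2

*Proof.* (Lemma 1) Let $\kappa=25/12$ and suppose that the claim fails. Choose an inclusion-minimal ancestor-closed set $\tau$ with $\sum_{e\in\tau}(u_e/x_e-\kappa c_e)>0$. For $e\in\tau$, let $\tau_e$ consist of $e$ and its descendants in $\tau$, and let $w_e=c(\tau_e)$. The set $\tau\setminus\tau_e$ is ancestor-closed, so by minimality the sum over $\tau_e$ is positive. Since $x_f\ge x_e$ on $\tau_e$,

$$u(\tau_e)>\kappa\,x_ew_e .\tag{12}$$

Add a virtual root with $x=0$ above the roots of $\tau$. Call an element $f$ *heavy* if it has children in $\tau$ and their values $w_e$ sum to at least $x_f$. The virtual root is heavy, so there is a heavy $f$ with no heavy child. Put $x=x_f$. Each child $e$ of $f$ has $w_e-c_e<x_e$, and therefore $x+w_e<2x_e$.

For a non-empty set $J$ of children of $f$, put $w=\sum_{e\in J}w_e$. Applying the hypothesis to the path to $f$ together with the sets $\tau_e$, $e\in J$, gives

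$$\sum_{e\in J}u(\tau_e)\le(x+w)^2/2 .$$

If some child has $w_e\ge x$, then (12) gives $u(\tau_e)>\kappa(x+w_e)^2/4\ge(x+w_e)^2/2$, a contradiction.

Otherwise all children have $w_e<x$, and their total is at least $x$. Then some $J$ has $w\in[2x/3,4x/3]$: take a single child with $w_e\ge2x/3$ if there is one, and otherwise add children until the total first reaches $2x/3$. On this interval $(x+w)^2/2\le\kappa xw$. But (12) gives $\sum_{e\in J}u(\tau_e)>\kappa xw$, again a contradiction. □

*Proof.* (Lemma 2) The variable $\xi=r+V_{s'}-Q_e$ has mean zero under $P_e$ and $|\xi|\le1$. So $P'_e$ is a probability law equivalent to $P_e$, and the new tree is a stochastic tree of the same shape. The bound on the divergence follows from $-\log(1+y)\le-y+y^2/(2(1-|y|))$ for $|y|<1$.

Put $d_s=V'_s-V_s$ and write $d$ for $d_{s'}$. With $\mathbb E_e$ and $\mathbb E'_e$ denoting expectation under $P_e$ and $P_e'$,

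$$Q'_e-Q_e=\theta_e\sigma_e^2+\mathbb E'_ed=\theta_e\sigma_e^2+\mathbb E_ed+\theta_e\operatorname{Cov}_e(\xi,d).$$

The first form shows by induction that $d_s\ge0$, so $d_s\in[0,1]$. We have $\operatorname{Cov}_e(\xi,d)\ge-\varepsilon\sigma_e^2-\operatorname{Var}_e(d)/(4\varepsilon)$. Hence, for every edge $e$ at $s$,

$$d_s-\mathbb E_ed\ge(1-\varepsilon)\theta_e\sigma_e^2-\tfrac\varepsilon4\operatorname{Var}_e(d)-\Delta_e .$$

Let $g(y)=y-\frac\varepsilon4y^2$. Its slope on $[0,1]$ lies in $[1-\varepsilon,1]$, and $g(\mathbb E_ed)=\mathbb E_eg(d)+\frac\varepsilon4\operatorname{Var}_e(d)$. By the mean value theorem,

$$g(d_s)\ge\mathbb E_eg(d)+(1-\varepsilon)^2\theta_e\sigma_e^2-\Delta_e .$$

Unrolling along $\pi$ and using $d_{s_0}\ge g(d_{s_0})$ proves the claim. □

*Proof.* (Theorem 2)

**Step 1: Mixtures of policies.** For any algorithm, the expected counts of the edges at $s$ sum to $p(s|f)\,\mathbb En_f$, where $f$ leads to $s$. They are therefore reproduced by $n$ trials of the policy that, independently at each state, chooses $e$ with probability proportional to $\mathbb En_e$. This is a mixture of deterministic policies. So there are $M_\pi\ge0$, depending on $n$, with

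$$\mathbb En_e=p_e\sum_{\pi\ni e}M_\pi,\qquad\mathbb ER_n=\sum_\pi M_\pi\Delta_\pi .$$

By (3), $\Gamma_e\mathbb En_e\le\mathbb ER_n$.

**Step 2: Change of measure.** Consider a tree as in Lemma 2 with $\theta_e=0$ outside $E_+$ and $a:=V'_{s_0}-V_{s_0}>0$. Let $q_t$ be the probability, given the earlier trials, that trial $t$ uses an edge of $E_+$. This is the same function of the history in both trees. The two trials can be coupled until such an edge is used, so the conditional expected return in the new tree is at most $V_{s_0}+q_t$.

Let $A$ be the event $\sum_{t\le n}q_t<an/2$. By Markov's inequality, Step 1 and consistency, $\mathbb P(A)\to1$. In the new tree the conditional regret of trial $t$ is at least $\max\{0,a-q_t\}$. Hence $\mathbb P'(A)\le2\,\mathbb E'R_n/(an)\le n^{-1+o(1)}$, with the regret now taken in the new tree. The chain rule and the data-processing inequality, used as by Garivier, Ménard, and Stoltz (2019), give

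$$\sum_e\mathbb En_e\,\mathrm{KL}(P_e,P'_e)\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2\ge(1-o(1))\log n .$$

**Step 3: A constraint for each policy.** Let $\rho=\liminf\mathbb ER_n/\log n$, which we may assume finite. Pass to a subsequence that attains $\rho$ and along which $M_\pi/\log n$ converges for all $\pi\in\Pi_+$. Let $\eta_\pi$ be this limit, increased by $2/(\varepsilon^2\Delta_\pi)$ if $\pi\in\mathcal C$. For $e\in E_+$ put $\mu_e=\sum_{\pi\ni e}\eta_\pi$. Then

$$\sum_{\pi\in\Pi_+}\eta_\pi\Delta_\pi=\rho+\frac{2|\mathcal C|}{\varepsilon^2},\qquad\mu_e\ge\frac2{\varepsilon^2p_e\Gamma_e}\quad(e\in F),$$

and every tree as in Step 2 satisfies $\sum_{e\in E_+}p_e\mu_e\mathrm{KL}(P_e,P'_e)\ge1$.

Let $u_e=p_e\sigma_e^2/\mu_e$ on $F$ and $u_e=0$ elsewhere. We claim that for all $\pi\in\Pi_+$,

$$(1-\varepsilon)^5\,u(\pi)\le\Delta_\pi^2/2.\tag{13}$$

If not, any $\lambda$ slightly larger than $\Delta_\pi/((1-\varepsilon)^2u(\pi))$ satisfies

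$$(1-\varepsilon)^2\lambda u(\pi)>\Delta_\pi,\qquad\lambda<\frac2{\Delta_\pi},\qquad\frac{\lambda^2u(\pi)}{2(1-\varepsilon)}<1.$$

Set $\theta_e=\lambda/\mu_e$ on $\pi\cap F$ and $\theta_e=0$ elsewhere. The second inequality and (3) give $\theta_e\le\varepsilon^2$. By Lemma 2, the first gives $V'_{s_0}>V_{s_0}$ and the third gives $\sum_{e\in E_+}p_e\mu_e\mathrm{KL}(P_e,P'_e)<1$. This contradiction proves (13).

**Step 4: Summation.** Fix $\pi\in\Pi_+$ and consider the forest $\pi\cap E_+$ with $c_e=p_e\Delta_e$. Edges outside $E_+$ have gap zero, so $x_e=p_e\Gamma_e$. Any non-empty ancestor-closed subset $\tau$ of this forest is contained in a policy of gap $c(\tau)$: follow $\pi$ on the paths to $\tau$ and act optimally elsewhere. By (13), Lemma 1 applies to $(1-\varepsilon)^5u$, and

$$\frac{12}{25}(1-\varepsilon)^5\sum_{e\in\pi\cap F}\frac{\sigma_e^2}{\mu_e\Gamma_e}\le\Delta_\pi .$$

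Multiply by $\eta_\pi$ and sum over $\Pi_+$. The factors $\mu_e$ cancel, which proves the theorem. □

## Appendix II: Optimism of the Variance Backups

*Proof.* (Lemma 3)

**Step 1: A shared confidence budget.** Give each edge its own i.i.d. sequence of outcomes, whose $j$th term is revealed at the $j$th visit. Let $Y_e$ be the least integer $k\ge0$ such that, for all $m\ge1$, inequality (4) holds with $z=k+\ell(m)$ for the first $m$ samples of $X=r+V_{s'}$. The $Y_e$ are independent. For integers $j\ge1$, Theorem 1 gives

$$\mathbb P(Y_e\ge j)\le\sum_{m\ge1}\frac{3\exp(1-j)}{14Nm^2}\le\frac{\exp(-j)}N .$$

Hence $\mathbb E\exp(\lambda Y_e)\le1+\lambda/(N(1-\lambda))$ for $0\le\lambda<1$. Let $Y=\sum_eY_e$. Markov's inequality with $\lambda=1-L_t^{-1/2}$ gives

$$\mathbb P(Y>L_t)\le\exp\big(-(\sqrt{L_t}-1)^2\big)\le t^{-\zeta}.$$

**Step 2: One edge.** Put $z_e=Y_e+\ell(n_e)$ and $d_s=\max\{V_s-\widehat V_s,0\}$, and write $d$ for $d_{s'}$. For a visited edge and $0<\theta\le\varepsilon^2/8$, inequality (4) implies

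$$Q_e\le\widehat{\mathbb E}_eX+\theta\,\widehat{\operatorname{Var}}_e(X)+\Big(\frac1{2\theta}+3\Big)\frac{z_e}{n_e}.$$

Let $X'=r+\widehat V_{s'}+d$, so that $0\le X\le X'\le1$. With $a=\widehat{\mathbb E}_eX'$, the map $y\mapsto y+\theta(y-a)^2$ is increasing on $[0,1]$. Therefore

$$\begin{aligned}\widehat{\mathbb E}_eX+\theta\,\widehat{\operatorname{Var}}_e(X)&\le\widehat{\mathbb E}_e[X+\theta(X-a)^2]\le\widehat{\mathbb E}_eX'+\theta\,\widehat{\operatorname{Var}}_e(X')\\&\le\widehat Q_e+\widehat{\mathbb E}_ed+\theta(1+\varepsilon)\widehat\sigma_e^2+\tfrac\varepsilon4\widehat{\operatorname{Var}}_e(d),\end{aligned}$$

where we used $\theta(1+1/\varepsilon)\le\varepsilon/4$. For $y,w\ge0$ we have $\inf_{0<\theta\le\theta_0}(\theta y+w/\theta)\le2\sqrt{yw}+w/\theta_0$. This yields

$$Q_e-\widehat Q_e\le\widehat{\mathbb E}_ed+\tfrac\varepsilon4\widehat{\operatorname{Var}}_e(d)+b_e(z_e),\qquad b_e(z)=\min\Big\{1,\sqrt{\frac{2(1+\varepsilon)\widehat\sigma_e^2z}{n_e}}+\frac{7z}{\varepsilon^2n_e}\Big\}.\tag{14}$$

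The cap at 1 is allowed because the left side is at most 1. For an unvisited edge $b_e(z_e)=1$, so (14) holds as well.

**Step 3: The whole tree.** Let $g(y)=y+\frac\varepsilon2y^2$ and $\widehat\Delta_e=\widehat V_s-\widehat Q_e\ge0$. Define $\pi$ to take an optimal edge where $d_s>0$, and an edge with $\widehat\Delta_e=0$ where $d_s=0$. The chosen edge satisfies

$$g(d_s)\le\widehat{\mathbb E}_eg(d)+(1+\varepsilon)b_e(z_e)-\widehat\Delta_e .\tag{15}$$

This is immediate if $d_s=0$. Otherwise $d_s=Q_e-\widehat Q_e-\widehat\Delta_e$. The slope of $g$ on $[0,1]$ lies in $[1,1+\varepsilon]$, so (14) gives

$$g(d_s)-g(\widehat{\mathbb E}_ed)\le\tfrac\varepsilon2\widehat{\operatorname{Var}}_e(d)+(1+\varepsilon)b_e(z_e)-\widehat\Delta_e .$$

This is (15), because $g(\widehat{\mathbb E}_ed)+\frac\varepsilon2\widehat{\operatorname{Var}}_e(d)=\widehat{\mathbb E}_eg(d)$. Now unroll (15) and use $\sum_{e\in\pi}\widehat p_e\widehat\Delta_e=\widehat V_{s_0}-\widehat V^\pi$ to obtain

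$$V_{s_0}\le\widehat V^\pi+(1+\varepsilon)\sum_{e\in\pi}\widehat p_e\,b_e(z_e).\tag{16}$$

**Step 4: Comparison with the index.** Let $Y\le L_t$. The function $b_e$ is subadditive, so $b_e(z_e)\le b_e(\ell(n_e))+b_e(Y_e)$. From $\widehat\sigma_e^2\le1/4$ and $\min\{1,y\}\le\sqrt y$ we get $(1+\varepsilon)b_e(\ell(n_e))\le h_e$. From $\min\{1,y\}^2\le y\min\{1,y\}$ and $7Y_e/\varepsilon^2\le\beta L_t$ we get

$$(1+\varepsilon)^2b_e(Y_e)^2\le\frac{2Y_e}{n_e}(1+\varepsilon)^2\Big[(1+\varepsilon)^2\widehat\sigma_e^2+\Big(1+\frac1\varepsilon\Big)\frac7{2\varepsilon^2}\min\Big\{1,\frac{\beta L_t}{n_e}\Big\}\Big]\le\frac{2Y_ev_e}{n_e}.$$

The split $k_e=Y_e$ is admissible in (9). So (16) gives $V_{s_0}\le I_t(\pi)\le I_t(\pi_t)$. □

## Appendix III: Proof for Theorem 3

*Proof.* We may assume $E_+\ne\emptyset$. Unnamed constants and $o(\cdot)$ terms in this proof may depend on the tree and the parameters. Note that $v_e\le4+\beta$ and $L_n/\log n\to\zeta$.

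**Step 1: A rough bound.** Let $\Delta_{\min}=\min_{\pi\in\Pi_+}\Delta_\pi$. If $C_1$ is large, then with probability $1-O(n^{-\zeta})$ the following holds for all $t\le n$: every policy whose edges all have $n_e\ge C_1\log n$ satisfies $I_t(\pi)<V^\pi+\Delta_{\min}$. Indeed, the bonuses in (9) are then below $\Delta_{\min}/2$. Also $\widehat V^\pi-V^\pi<\Delta_{\min}/2$, by Hoeffding's inequality for the mean rewards and transition frequencies and a union bound over the sample sizes.

On this event, by Lemma 3, a sub-optimal $\pi_t$ with $L_t\ge Y$ contains an edge with $n_e<C_1\log n$. Each trial whose policy contains $e$ visits $e$ with conditional probability $p_e$. So for large $C_2$, with probability $1-O(n^{-\zeta})$, it takes at most $C_2\log n$ such trials to produce $C_1\log n$ visits. Thus, with probability $1-O(n^{-\zeta})$,

$$\#\{t\le n:\pi_t\in\Pi_+\}\le T_0+O(\log n),\qquad T_0:=\#\{t:L_t<Y\}.$$

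Here $\mathbb P(T_0\ge m)\le m^{-\zeta}$, so $\mathbb ET_0<\infty$. The most visited root action has a fixed fraction of all visits, which gives the claim on the failure probability. Each trial adds a bounded amount to $R_n$, and trials with optimal policies add nothing. Hence $R_n/\log n$ is uniformly integrable, and it suffices to find its almost sure limit.

**Step 2: The index in the limit.** Let $m_e(t)$ be the number of trials before $t$ whose policy contains $e$. We work on the almost sure event that $Y<\infty$, that the strong law holds for the outcomes of every edge, and that $n_e/m_e\to p_e$ whenever $m_e\to\infty$.

The number of trials with $L_t=L$ grows exponentially in $L$. Take a policy played most often among them, and let $t_L$ be its last play among them. At time $t_L$ all its edges have exponentially many visits, so its index is its value plus $o(1)$. Since it maximizes the index,

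$$\max_\pi I_{t_L}(\pi)\le V_{s_0}+o(1).\tag{17}$$

It follows that every edge is visited infinitely often. Otherwise take a highest edge $e$ that is not. Then $\widehat p_e\to p_e$ and eventually $v_e\ge\beta$. Giving $e$ the whole budget makes (9) tend to infinity, contrary to (17). Consequently all empirical quantities converge to the true ones, and $h_e$ and the rounding loss in (9) tend to zero.

Put $\mu_e(t)=m_e(t)/L_t$ and

$$\bar v_e(\nu)=(1+\varepsilon)^4\sigma_e^2+\beta\min\{1,\beta/\nu\},\qquad f_e(\mu)=\frac{2p_e\,\bar v_e(p_e\mu)}{\mu}.$$

The function $f_e$ is continuous and strictly decreasing. It is $O(1/\mu)$, it is at least $2p_e\beta/\mu$ for $\mu\le1$, and

$$f_e(\mu)\le f_e(a\mu)\le a^{-2}f_e(\mu)\qquad(0<a\le1).\tag{18}$$

These properties give $2L_t\widehat p_e^{\,2}v_e/n_e=(1+o(1))f_e(\mu_e(t))+o(1)$, and hence

$$I_t(\pi)=V^\pi+(1+o(1))\Big(\sum_{e\in\pi}f_e(\mu_e(t))\Big)^{1/2}+o(1).\tag{19}$$

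By (17) and (19), $\sum_{e\in\pi}f_e(\mu_e(t))\le\Delta_\pi^2+o(1)$ for every $\pi$ at the times $t_L$. This extends to all $t\to\infty$ by (18), since $\mu_e(t)\ge\frac L{L+1}\mu_e(t_L)$ when $L_t=L+1$. Applied to optimal policies, it shows that $f_e(\mu_e(t))\to0$ outside $E_+$.

Write $W_\pi(\mu)=\sum_{e\in\pi\cap E_+}f_e(\mu_e)$. We have shown the first of the following inequalities. The second follows from (19) and Lemma 3.

$$W_\pi(\mu(t))\le\Delta_\pi^2+o(1)\quad\text{for all }\pi,\qquad W_{\pi_t}(\mu(t))\ge\Delta_{\pi_t}^2-o(1).\tag{20}$$

As $\mu_e(t+1)/\mu_e(t)\to1$, by (18) the second also holds with $\mu(t+1)$ in place of $\mu(t)$.

**Step 3: Convergence of the visit counts.** For $\eta\in[0,\infty)^{\Pi_+}$ and $e\in E_+$ put $\mu_e[\eta]=\sum_{\pi\ni e}\eta_\pi$, and define

$$\Psi(\eta)=\sum_{\pi\in\Pi_+}\eta_\pi\Delta_\pi^2-\sum_{e\in E_+}\int_1^{\mu_e[\eta]}f_e(y)\,dy,\qquad\text{so that}\qquad\partial_\pi\Psi(\eta)=\Delta_\pi^2-W_\pi(\mu[\eta]).$$

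The function $\Psi$ is convex. It grows at least linearly in $\|\eta\|_1$ and tends to infinity when some $\mu_e[\eta]\to0$. It therefore has compact sublevel sets and a minimizer $\eta^*$. Since each $f_e$ is strictly decreasing, all minimizers have the same $\mu^*=\mu[\eta^*]$.

Let $M_\pi(t)$ count the plays of $\pi\in\Pi_+$ before $t$, and put $\eta(t)=M(t)/L_t$. Then $\mu_e[\eta(t)]=\mu_e(t)$ on $E_+$. The perspective function $H(M,L)=L\Psi(M/L)$ is jointly convex. At $\eta=M/L$ its derivatives are $\partial_\pi H=\partial_\pi\Psi(\eta)$ and

$$\partial_LH=\Psi(\eta)-\nabla\Psi(\eta)\cdot\eta\le\Psi(\eta^*)-\nabla\Psi(\eta)\cdot\eta^* .$$

By (20), at the point $(M(t+1),L_{t+1})$ we have $\partial_LH\le\Psi(\eta^*)+o(1)$, and $\partial_{\pi_t}H\le o(1)$ if $\pi_t\in\Pi_+$. An increment of a convex function is at most its gradient at the end point times the step. So the increment of $H$ in trial $t$ is at most

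$$o(1)\,\mathbf 1\{\pi_t\in\Pi_+\}+(\Psi(\eta^*)+o(1))(L_{t+1}-L_t).$$

Summing from a large fixed time and dividing by $L_t$ gives

$$\Psi(\eta(t))\le\Psi(\eta^*)+o(1+\|\eta(t)\|_1).$$

By the linear growth of $\Psi$, the sequence $\eta(t)$ is bounded and all its limit points are minimizers. Hence $n_e/L_t\to\nu_e:=p_e\mu_e^*$ for every $e\in E_+$.

**Step 4: The value of the limit.** The optimality conditions at $\eta^*$ say that $W_\pi(\mu^*)\le\Delta_\pi^2$, with equality if $\eta_\pi^*>0$. Together with (3) they give

$$\lim_{n\to\infty}\frac{R_n}{L_n}=\sum_{\pi\in\Pi_+}\eta_\pi^*\Delta_\pi=\sum_{\pi\in\Pi_+}\eta_\pi^*\frac{W_\pi(\mu^*)}{\Delta_\pi}\le\sum_{e\in E_+}\frac{\mu_e^*f_e(\mu_e^*)}{p_e\Gamma_e}=2\sum_{e\in E_+}\frac{\bar v_e(\nu_e)}{\Gamma_e}.\tag{21}$$

The condition for a cheapest policy for $e$ implies $f_e(\mu_e^*)\le(p_e\Gamma_e)^2$, that is, $2\bar v_e(\nu_e)/\nu_e\le\Gamma_e^2$. Therefore $\min\{1,\beta/\nu_e\}^2\le\bar v_e(\nu_e)/\nu_e\le\Gamma_e^2$, and so

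$$\bar v_e(\nu_e)\le(1+\varepsilon)^4\sigma_e^2+\beta\min\{1,\Gamma_e\}.$$

Inserting this in (21) and using $L_n/\log n\to\zeta$ completes the proof. □
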